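# Nonparametric Data Debiasing through Non-Monotone Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that sees labels only for the individuals it admits can debias its data by also admitting some whom it would normally reject. Bounded exploration takes these individuals from just below the decision threshold. We ask whether this is the right place to take them from when the score distributions are not known up to one parameter. We model a score as a latent ability plus Gaussian noise, and find the minimax exponent of the remaining bias for every exploration depth and budget. Exploration of any fixed depth, however frequent, has the same exponent as no exploration. We give an explicit formula for this exponent and for its growth with depth. Among rules that never favor a lower score over a higher one, uniform exploration is optimal. That restriction has a polynomial price, however, and the optimal exponent is attained by a rule that explores the lowest scores with the highest probability. The same exponents determine how accurately equality of opportunity can be enforced.

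## 1 Introduction

A lender learns who repays only among those who receive a loan, and an employer learns who performs well only among those it hires. Data gathered under such *censored feedback* misrepresent the population, and a rule that looks fair on these data can be unfair in use [1, 2]. The firm can respond by *exploring*, that is, by admitting some agents whom its classifier rejects.

Yang, Liu, and Naghizadeh [3] proposed to limit the cost of this remedy through *bounded exploration*. Their firm explores only between its threshold and a lower bound, since agents further down are more costly mistakes. They analyze score distributions with a single unknown parameter, and suggest mixtures of Gaussians with a common variance as a way to relax that assumption. Their algorithm and their `pure exploration` baseline share a feature that is easy to take for granted: a higher score never lowers an agent's chance of admission.

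We ask: *given a budget of exploratory admissions, which of the rejected agents should receive them?* In a regular one-parameter model, labels from any fixed score range typically give the parametric rate, so the choice affects constants. For nonparametric Gaussian mixtures, we show that it affects the exponent.

The reason is that noise in the score lets labels above the threshold be extrapolated some way below it. Labels just below the threshold therefore add little. The remaining uncertainty concerns agents far below it, who arrive so rarely that uniform exploration seldom admits them.

**Our algorithm.** The `level exploration` algorithm (Algorithm 1) spreads its budget evenly over scores, rather than evenly over agents. In the lower tail, its exploration probability thus rises as the score falls. It then fits the distributions by least squares.

**Summary of findings and contributions.** Suppose that $n$ agents arrive and about $n^\beta$ may be explored.

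1. *Exact exponents.* For every depth and budget, the minimax bias is $n^{-\kappa+o(1)}$, where $\kappa$ is the value of an obstacle problem in the complex plane (Theorem 1). The lower bound covers all adaptive rules and all estimators.

2. *The value of depth.* We solve this problem explicitly when depth is the only constraint (Theorem 2). Every fixed depth gives the same exponent $\kappa_0<1/2$ as no exploration. Reaching the exponent $1/2$ takes depth of order $\sqrt{\log n}$.

3. *The price of monotonicity.* Rules that are monotone in the score improve on $\kappa_0$ exactly when $\beta$ exceeds an explicit value. If the score's reliability exceeds $1/3$, then for every $\beta\in(0,1)$, `level exploration` beats all monotone rules by a power of $n$ (Theorem 3). This remains true when costs grow exponentially with depth, as in the weighted regret of [3].

4. *Consequences for fairness.* The smallest achievable violation of equality of opportunity is governed by the same exponents (Proposition 1).

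**Related work.** The closest works are [3] and its sequel [4], whose debiasing guarantees assume one unknown parameter. Our results concern a larger model and do not contradict theirs. Bechavod et al. [5], Kilbertus et al. [6], and Wei [7] study exploration for learning decision rules under censored feedback. Liu et al. [8] study identification and inference for algorithmic frontiers from selectively labeled data. We instead ask how the location of the collected labels limits recovery of the distributions.

Monotone admission is a score-based version of the meritocratic fairness of Joseph et al. [9]. Li and Owen [10] find optimal tie-breaker designs with and without monotonicity in a parametric regression model, where the comparison concerns constant factors. To our knowledge, a polynomial price for monotonicity in this design problem has not been shown before.

Using noise in a score to learn across a cutoff is the idea of Eckles et al. [11]. Daskalakis et al. [12] extrapolate smooth truncated densities, and Tai and Aragam [13] learn finite Gaussian mixtures from censored data. These works take the observed region as given. We optimize over it. We also know of no earlier determination of the exponent $\kappa_0$, even for a fixed cutoff.

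Our proofs draw on several known ideas. The reduction of minimax risk to an extremal problem follows Donoho and Liu [14]. Batenkov et al. [15] use potential theory to extrapolate entire functions. We pass from subharmonic to entire functions by the Ohsawa–Takegoshi theorem [16], in the manner of Demailly [17]. Related obstacle problems arise for Coulomb gases [18]. We solve ours with a Schwarz function [19], which leads to a difference equation like that of the $O(n)$ matrix model [20].

## 2 Model and Preliminaries

**The environment.** Agents $t=1,\dots,n$ arrive independently from one population. Each has a score $x\in\mathbb R$ and a label $y\in\{0,1\}$. The firm sees every score, and sees the label only if it admits the agent. Let $\alpha^y$ be the fraction of agents with label $y$, and let $f^y$ and $F^y$ be the density and cdf of their scores. We consider a single group until Section 4.4. Throughout, $\phi$ is the standard normal density and $L=\log n$.

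**Assumption 1.** The score is $x=\rho v+\sqrt{1-\rho^2}\,W$, where $v$ is an unobserved ability and $W\sim N(0,1)$ is independent of $(v,y)$. The joint density of $(v,y)$ is $h^y(v)\phi(v)$, where $0\le h^y\le H$ and $\alpha^y\ge\underline\alpha$. The constants $\rho\in(0,1)$, $H\ge1$, and $\underline\alpha\in(0,\frac12)$ are known. The functions $h^y$ are otherwise arbitrary and unknown.

Each $f^y$ is thus a Gaussian location mixture whose mixing density has a Gaussian envelope. When $h^0+h^1=1$, ability is Gaussian, $h^1(v)$ is the chance of being qualified at ability $v$, and $\rho^2$ is the share of score variance due to ability. We call $\rho^2$ the *reliability*.

By symmetry of the bivariate normal law, $\alpha^yf^y=\phi\,\eta^y$, where
$$\eta^y=\mathcal Kh^y,\qquad (\mathcal Kh)(x)=\mathbb E\,h\big(\rho x+\sqrt{1-\rho^2}\,W\big).$$
Writing $\mathcal Kh$ as an integral against a Gaussian kernel shows that it is entire, with
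$$|\mathcal Kh(z)|\le\|h\|_\infty\,e^{Q(z)},\qquad Q(z)=\tfrac s2(\operatorname{Im}z)^2,\qquad s=\frac{\rho^2}{1-\rho^2}.\tag{1}$$

**Quantifying bias.** As in [3], the firm estimates a fixed percentile $\omega^y$ of $f^y$, at a level strictly between $0$ and $100$. Its *bias* is $\mathbb E|\hat\omega^y-\omega^y|$. We study the worst case over Assumption 1.

**Admission rules.** A rule admits agent $t$ with probability $\pi_t(x_t)$. The function $\pi_t$ may depend on the past and on internal randomization. Fix a reference threshold $\theta$. Admissions at or above $\theta$ are free, and those below it count as exploration.

**Definition 1.** A sequence of rules, indexed by $n$,

- has *depth* $d\in[0,\infty]$ if it admits nobody below $\theta-(d+o(1))\sqrt L$;
- has *budget* $\beta\in[0,1]$ if, for every population, it explores at most $n^{\beta+o(1)}$ agents in expectation;
- is *monotone* if every $\pi_t$ is nondecreasing.

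Depth $\infty$ and budget $1$ impose no restriction. The algorithm of [3] is monotone. It has depth $0$ whenever its lower bounds stay above a fixed score, however its thresholds and exploration frequencies change.

## 3 A `Level Exploration` Algorithm

Let $\mathcal E=\{\mathcal Kh:0\le h\le H,\ \underline\alpha\le\int h\phi\le1\}$. Let $\mathcal E_n\subset\mathcal E$ be a smallest $1/n$-net of $\mathcal E$ in the supremum norm on $[-3\sqrt L,3\sqrt L]$.

> **Algorithm 1 (`level exploration` with depth $d$ and budget $\beta$).**
>
> **Step I: Admit agents.** Use the same rule $\pi$ at all times. Set $\pi(x)=1$ for $x\ge\theta$ and $\pi(x)=0$ for $x<\theta-d\sqrt L$. In between, set
> $$\pi(x)=\min\{1,\ n^{\beta-1}e^{x^2/2}\}.$$
>
> **Step II: Estimate the distributions.** Put $N(x)=n\pi(x)\phi(x)$. For each $y$, choose $\hat\eta^y\in\mathcal E_n$ to minimize
> $$\Gamma(\eta)=\int N\eta^2-2\sum_{t\text{ admitted},\ y_t=y}\eta(x_t).$$
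> Return $\hat f^y=\phi\hat\eta^y/\int\phi\hat\eta^y$ and its percentile $\hat\omega^y$.

Our monotone baseline, `uniform exploration`, is identical except that it uses $\pi(x)=n^{\beta-1}$ in the exploration range. For $d=\infty$, this is the admission rule of `pure exploration` in [3]. For $d=0$, neither algorithm explores.

Both algorithms have $N\le\min\{n^\beta,n\phi\}$ below $\theta$. Splitting the integral at $|x|=3\sqrt L$ gives, for every fixed $\lambda\ge0$,
$$\int_{-\infty}^\theta e^{\lambda(\theta-x)}N(x)\,dx\le n^{\beta+o(1)}.$$
The score density is at most $2H\phi$. Hence both algorithms meet the budget even if each admission is weighted exponentially in its distance from the threshold.

## 4 Theoretical Analysis

### 4.1 The exponent of the bias

Write a score as $x=\theta+\xi\sqrt L$. The intensity $N(x)$ is of order $n^{-2\psi(\xi)+o(1)}$, which suggests a local accuracy of $n^{\psi(\xi)}$. Here $\psi$ is one of
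$$\psi_+(\xi)=\frac{\xi^2}4-\frac12,\qquad \psi^{\rm mon}(\xi)=\frac{\xi^2}4-\frac\beta2,\qquad \psi^{\rm all}(\xi)=\max\Big\{\frac{\xi^2}4-\frac12,\ -\frac\beta2\Big\}.$$
These describe, respectively, the region above the threshold, `uniform exploration`, and `level exploration`.

**Definition 2.** For $\star\in\{{\rm mon},{\rm all}\}$, let $\mathcal U^\star(d,\beta)$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u\le Q\ \text{ on }\mathbb C,\qquad u(\xi)\le\psi_+(\xi)\ \text{ for }\xi\ge0,\qquad u(\xi)\le\psi^\star(\xi)\ \text{ for }-d\le\xi<0.$$
Define
$$\kappa^\star(d,\beta)=\inf\big\{\xi^2/2-u(\xi):\ u\in\mathcal U^\star(d,\beta),\ \xi\in\mathbb R\big\}.$$

One may think of $n^{u}$ as the size of a change in $\eta^y$ that the labels cannot detect. The choice $u\equiv-\frac12$ shows that $\kappa^{\rm mon}\le\kappa^{\rm all}\le\frac12$.

**Theorem 1.** *Fix $d\in[0,\infty]$, $\beta\in[0,1]$, and a label $y$.*

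**(a)** *The worst-case bias is at most $n^{-\kappa^{\rm all}(d,\beta)+o(1)}$ for `level exploration`, and at most $n^{-\kappa^{\rm mon}(d,\beta)+o(1)}$ for `uniform exploration`. The same bounds hold for $\mathbb E\|\hat f^y-f^y\|_1$.*

**(b)** *Any rules of depth $d$ and budget $\beta$, with any estimators, have worst-case bias at least $n^{-\kappa^{\rm all}(d,\beta)-o(1)}$. If the rules are monotone, it is at least $n^{-\kappa^{\rm mon}(d,\beta)-o(1)}$. These bounds hold even if the firm knows that ability is standard normal and that $h^1$ is increasing.*

*Proof sketch:* For (a), the estimation error is an entire function that is small where labels were collected. Its rescaled logarithm, lowered by $o(1)$, belongs to $\mathcal U^\star$. For (b), we turn a nearly optimal $u$ into an entire function that is nonnegative on the real line. Inverting $\mathcal K$ then gives two populations that the firm cannot distinguish. They differ mainly in the number of qualified agents with very low scores, and this shifts every fixed percentile. Full proofs are in Appendices A and B. ∎

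### 4.2 The bounded exploration baseline

We first give the firm an unlimited budget and restrict only its depth. For $\beta=1$ the two exponents coincide, and we write $\kappa(d)$ for their value. Put $\kappa_0=\kappa(0)$. By Definition 2, $\kappa^\star(0,\beta)=\kappa_0$ for every $\beta$. Thus exploration of fixed depth has the same exponent as no exploration.

Let $\gamma>0$ solve $\cosh\gamma=\rho^{-2}$. For $\sigma>\gamma$, define
$$A(r)=\sum_{k\in\mathbb Z}\frac{e^{kr}}{\cosh k\sigma-\rho^{-2}}\qquad(0\le r<\sigma),$$
$$G(r)=\frac s2\int_r^{\sigma/2}\big(A(\sigma-\tau)-A(\tau)\big)A'(\tau)\,d\tau,\qquad T=G(0)+\frac{A(0)^2}4.$$
The integral converges at $0$, since $A(\sigma-\tau)=O(1/\tau)$ and $A'(\tau)=O(\tau)$. As $\sigma$ increases from $\gamma$, the value $A(0)$ decreases strictly from $+\infty$ to $-s$. Let $\sigma_0$ be its zero.

**Theorem 2.** *For every $\sigma\in(\gamma,\sigma_0]$, the exponent at depth $d=A(0)/\sqrt{2T}$ is*
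$$\kappa(d)=\min\Big\{\frac12,\ \min_{0\le r\le\sigma/2}\frac{2G(r)+A(r)^2}{4T}\Big\}.\tag{2}$$
*These depths cover $[0,d^*]$, where $d^*=\inf\{d:\kappa(d)=\frac12\}$ lies in $(0,1]$. In particular, $\kappa_0$ is the value of (2) at $\sigma_0$, and $0<\kappa_0\le(1-\rho^2)/2$.*

Appendix C proves this by constructing the largest element of $\mathcal U^\star(d,1)$ through a conformal map. Since $\kappa_0>0$, the bias can be driven to zero without exploring at all. But $\kappa_0\to0$ as $\rho\to1$. A highly reliable score rarely lets a low-ability agent pass by chance, so it leaves little to extrapolate from.

### 4.3 Monotone rules and the `level exploration` algorithm

We now restrict the budget and allow any depth. With $A$ and $G$ taken at $\sigma_0$, set
$$\beta_0=\min_{0\le r\le\sigma_0/2}\frac{4G(r)+A(r)^2}{4G(0)}.$$
Comparison with (2) gives $\kappa_0\le\beta_0\le2\kappa_0<1$.

**Theorem 3.** *Let $\beta\in(0,1)$.*

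**(a)** *We have $\kappa^{\rm mon}(\infty,\beta)=\kappa_0$ if $\beta\le\beta_0$, and $\kappa^{\rm mon}(\infty,\beta)>\kappa_0$ otherwise.*

**(b)** *If $\rho^2>1/3$ or $\beta>\beta_0$, then*
$$\kappa^{\rm mon}(\infty,\beta)<\kappa^{\rm all}(\infty,\beta)<\tfrac12.$$

**(c)** *There is $\delta_\beta>0$ such that $\kappa^{\rm all}(d,\beta)=\kappa_0$ for all $d\le\delta_\beta$. Moreover, `level exploration` with $d=\infty$ keeps its optimal exponent if it never explores in $[\theta-\delta_\beta\sqrt L,\theta)$.*

The proof is in Appendix D. For $\beta>\beta_0$, the three approaches are strictly ordered. `Pure exploration` with $n^\beta$ admissions beats fixed-depth exploration with any number of admissions, and `level exploration` beats both.

For $\beta\le\beta_0$ and $\rho^2>1/3$, no monotone rule improves on the exponent of not exploring, while `level exploration` does. Part (c) shows that an optimal rule can omit the very band to which bounded exploration is confined.

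### 4.4 Exploration and fairness criteria

Suppose that $n$ agents arrive from each of two groups $g\in\{a,b\}$. Each group satisfies Assumption 1 on its own score scale and has its own class of rules, with exponent $\kappa_g$ from Theorem 1. Rules may use the history of both groups.

The firm finally selects thresholds $\hat\theta_a,\hat\theta_b$ in a fixed compact interval containing all medians allowed by the model. This excludes the trivial solutions of admitting everyone or no one. The violation of equality of opportunity is $|F^1_a(\hat\theta_a)-F^1_b(\hat\theta_b)|$.

**Proposition 1.** *The optimal worst-case expected violation is $n^{-\min\{\kappa_a,\kappa_b\}+o(1)}$.*

The proof is in Appendix E. It is argued in [3] that a fairness constraint changes the speed of debiasing by moving a group's exploration range. In our model, a bounded move leaves the exponent unchanged. Requiring exploration itself to respect the order of scores can lower it. In the setting of Theorem 3(b), this individual notion of fairness therefore makes group fairness polynomially harder to achieve.

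## 5 Numerical Illustration

The table gives approximate values obtained by quadrature of the formulas above. They are not used in any proof.

| Reliability $\rho^2$ | $\sigma_0$ | $\kappa_0$ | $\beta_0$ |
|---|---|---|---|
| 0.5 | 2.10 | 0.11 | 0.14 |
| 0.8 | 1.22 | 0.041 | 0.045 |

At reliability $0.8$, fixed-depth exploration has an exponent of about $0.04$, even if it admits every agent in its range. Asymptotically, $n^{0.05}$ admissions drawn uniformly from all rejected agents already do better.

## 6 Conclusion, Limitations, and Future Work

We determined how the depth, budget, and monotonicity of exploration limit debiasing in a nonparametric Gaussian mixture model. At the level of exponents, the useful labels lie far below the threshold. Collecting them efficiently can require favoring lower scores over higher ones.

**Exponents and finite samples.** Our results are asymptotic and worst-case. The $n^{o(1)}$ factors can be large, so bounded exploration may still help considerably at practical sample sizes. We prove that the gap in Theorem 3(b) is positive but do not evaluate it, and it may be small.

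**The noise model and computation.** We assume Gaussian noise of known size and a one-dimensional score. We have not optimized the running time of the search in Step II. Other noise laws and adaptation to an unknown $\rho$ remain open.

**Potential social impacts.** An agent who narrowly misses the threshold may reasonably object when a much weaker applicant is admitted. Exploratory loans may also harm those who default. Our results measure the statistical price of avoiding such decisions, and a firm may have good reasons to pay it.

# Appendix

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We take $n$ large and use the correspondence $x=\theta+\xi\sqrt L$. Uniformly for bounded $\xi$, we have $\phi(x)=n^{-\xi^2/2+o(1)}$. In Appendices A and B, $\kappa=\kappa^\star(d,\beta)$.

## A Proof of Theorem 1(a)

**Lemma 1.** *Let $g$ be entire, with $|g|\le Ce^{Q}$, and let $I$ be a real interval of length one. The Taylor polynomial of $g$ of degree $\lceil2L\rceil$ at the midpoint of $I$ has bounded coefficients and is within $O(n^{-2})$ of $g$ on $I$. Moreover,*
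$$\sup_I|g|\le C'L^2\Big(\int_I|g|+n^{-2}\Big).\tag{3}$$
*The constants depend only on $C$ and $s$.*

*Proof.* Cauchy's estimate on a disc of radius $2$ bounds the $j$-th coefficient by $Ce^{2s}2^{-j}$, which gives the first claim. For a polynomial $p$ of degree $k$, expansion in Legendre polynomials gives
$$\sup_I|p|^2\le(k+1)^2\int_I|p|^2\le(k+1)^2\sup_I|p|\int_I|p|.$$
Applying this to the Taylor polynomial proves (3). ∎

**Step 1: Error where labels are collected.** Apply Lemma 1 on $O(\sqrt L)$ intervals and round the coefficients to multiples of $n^{-2}$. Choosing one member of $\mathcal E$ for each rounding that occurs shows that $\log|\mathcal E_n|=O(L^{5/2})$.

Let $e(\eta)=\int N(\eta-\eta^y)^2$. Since $N\le n\phi$, some $\eta^\circ\in\mathcal E_n$ has $e(\eta^\circ)\le1$.

Admitted agents with label $y$ have intensity $N\eta^y$, so $\Gamma(\eta)-\Gamma(\eta^y)$ has mean $e(\eta)$. Its random part is a sum of independent terms bounded by $2H$, with total variance at most $4He(\eta)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
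$$|\Gamma(\eta)-\Gamma(\eta^y)-e(\eta)|\le\tfrac12e(\eta)+CL^3\qquad\text{for all }\eta\in\mathcal E_n.$$
On this event, $\Gamma(\hat\eta^y)\le\Gamma(\eta^\circ)$ implies $e(\hat\eta^y)\le CL^3$.

**Step 2: Extrapolation.** On the same event, $\Delta=(\hat\eta^y-\eta^y)/L^2$ satisfies $\int N\Delta^2\le1$ and, by (1), $|\Delta|\le e^Q$. We may assume $\Delta\not\equiv0$. Write $\psi=\psi_+$ on $[0,\infty)$ and $\psi=\psi^\star$ on $[-d,0)$.

For $\xi\ge-d$ with $|\xi|\le2$, we have $N\ge n^{-2\psi(\xi)-o(1)}$ on $[x,x+1]$. Since $\psi\ge-\frac12$, inequality (3) and Cauchy–Schwarz give $|\Delta(x)|\le n^{\psi(\xi)+o(1)}$. For $|\xi|>2$ the same bound holds because $\psi>0$ there.

Thus there is a deterministic sequence $\epsilon_n\to0$, independent of the population, such that
$$z\longmapsto L^{-1}\log|\Delta(\theta+z\sqrt L)|-\epsilon_n$$
belongs to $\mathcal U^\star(d,\beta)$. By Definition 2, $|\Delta(x)|\phi(x)\le n^{-\kappa+o(1)}$ for all $|\xi|\le2$. The remaining scores have Gaussian mass $n^{-2+o(1)}$. Hence
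$$\int|\hat\eta^y-\eta^y|\,\phi\le n^{-\kappa+o(1)}.$$

**Step 3: Percentiles.** Both normalizing constants are at least $\underline\alpha$, so $\|\hat f^y-f^y\|_1\le n^{-\kappa+o(1)}$.

Every density arising from $\mathcal E$ is at most $H\phi/\underline\alpha$. Its percentile therefore lies in a fixed compact interval. On that interval these densities are uniformly bounded below, since $h\phi$ has mass at least $\underline\alpha/2$ on a fixed compact set and the Gaussian kernel is positive. It follows that $|\hat\omega^y-\omega^y|\le C\|\hat f^y-f^y\|_1$. The exceptional event in Step 1 contributes $O(1/n)$ to both expectations. ∎

## B Proof of Theorem 1(b)

We use the one-dimensional case of the extension theorem of [16].

**Lemma 2 (Ohsawa–Takegoshi).** *There is an absolute constant $C$ with the following property. If $\Phi$ is subharmonic on $\mathbb C$ and $\Phi(z_0)>-\infty$, then some entire function $g$ satisfies*
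$$|g(z_0)|^2=e^{\Phi(z_0)},\qquad\int_{\mathbb C}\frac{|g(z)|^2e^{-\Phi(z)}}{(1+|z-z_0|^2)^2}\,d^2z\le C.$$

First suppose $\kappa<\frac12$, and fix $\epsilon>0$ with $\kappa+4\epsilon<\frac12$. Choose $u\in\mathcal U^\star(d,\beta)$ and $\xi_0\in\mathbb R$ with $u(\xi_0)-\xi_0^2/2\ge-\kappa-\epsilon$. Then $-1\le u(\xi_0)\le0$. Put $x_0=\theta+\xi_0\sqrt L$. Constants may now depend on $\epsilon$ and $u$.

**Step 1: An entire function.** Apply Lemma 2 at $x_0$ to
$$\Phi(z)=(1-\epsilon)L\,u\big((z-\theta)/\sqrt L\big)\le(1-\epsilon)Q(z).$$
The mean value inequality on unit discs gives
$$|g(z)|^2\le C(1+|z-x_0|)^4\exp\Big(\sup_{|z'-z|\le1}\Phi(z')\Big).\tag{4}$$
Set
$$g_1(z)=g(z)\Big(\frac{\sin(z-x_0)}{z-x_0}\Big)^3,\qquad B(z)=g_1(z)\,\overline{g_1(\bar z)}.$$
Then $B$ is entire, $B\ge0$ on $\mathbb R$, and $B(x_0)\ge n^{u(\xi_0)}$. We have $|\sin w/w|\le Ce^{|\operatorname{Im}w|}/(1+|w|)$. Together with (4) and Cauchy's estimate, this yields
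$$|B(z)|+|B'(z)|\le C(1+|z-x_0|)^{-2}\,e^{(1-\epsilon/2)Q(z)}.\tag{5}$$

By upper semicontinuity, $u(z)<\psi_+(\operatorname{Re}z)+\epsilon$ on a complex neighborhood of $[0,3]$. Likewise, $u(z)<\psi^\star(\operatorname{Re}z)+\epsilon$ near $[-\min(d,3),0]$; at $0$ we use $\psi_+\le\psi^\star$. Both functions $\psi$ are at least $-\frac12$. So (4) gives a $\delta>0$ such that
$$B(x)\le\begin{cases}n^{\psi_+(\xi)+2\epsilon},&-\delta\le\xi\le3,\\ n^{\psi^\star(\xi)+2\epsilon},&-\min(d,3)-\delta\le\xi\le0.\end{cases}\tag{6}$$

**Step 2: Two populations.** Let $\Delta=n^{-3\epsilon}B$ and
$$k(v)=\mathbb E\,\Delta\Big(\frac{v+i\sqrt{1-\rho^2}\,W}{\rho}\Big).$$
At this argument $Q=W^2/2$, so (5) makes the expectation converge. The function $k$ is real by the symmetry of $W$. Since $|x_0|=O(\sqrt L)$, (5) also gives
$$|k(v)|+|k'(v)|\le Cn^{-3\epsilon}L/(1+v^2).\tag{7}$$
For an independent standard normal $W'$, rotation invariance and the mean value property give
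$$\mathcal Kk(x)=\mathbb E\,\Delta\big(x+(W'+iW)/\sqrt s\big)=\Delta(x).$$

Population $0$ has $h^1(v)=\frac12+\frac1{2\pi}\arctan v$. Population $1$ adds $k$ to this function. In both, $h^0=1-h^1$. By (7), both satisfy Assumption 1 and have increasing $h^1$ with values in $[\frac15,\frac45]$. Scores are standard normal in both, and their functions $\eta^1$ differ by $\Delta$.

**Step 3: The firm cannot distinguish them.** For the given rule, put $N(x)=\phi(x)\sum_t\mathbb E_0\pi_t(x)$. By the chain rule, the Kullback–Leibler divergence between the laws of the two histories is at most $C\int N\Delta^2$. We split this integral into three regions, using $N\le n\phi$ throughout.

- The region $|\xi|>3$ contributes $o(1)$, since $\Delta$ is bounded on $\mathbb R$.
- On $-\delta\le\xi\le3$, we have $N\le n^{-2\psi_+(\xi)+o(1)}$. By (6), the contribution is at most $n^{-2\epsilon+o(1)}$.
- On $-3\le\xi<-\delta$, the depth restriction makes $N$ vanish wherever the second bound in (6) is unavailable. For a general rule, that bound gives $\Delta^2\le n^{-2\epsilon}(n^{-\beta}+n^{2\psi_+(\xi)})$. The budget controls the first term and $N\le n\phi$ controls the second. For a monotone rule, $N/\phi$ is nondecreasing. Applying the budget to $[\theta-1,\theta)$ then gives $N\le n^{\beta+o(1)}\phi=n^{-2\psi^{\rm mon}(\xi)+o(1)}$ on this region. In either case, the contribution is at most $n^{-2\epsilon+o(1)}$.

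The divergence therefore tends to zero.

**Step 4: Their percentiles differ.** Let $\mu=\int\Delta\phi$. Apply (3) to $B$ on $[x_0,x_0+1]$. Since $B\ge0$ on $\mathbb R$ and $B(x_0)\ge n^{u(\xi_0)}\ge n^{-1}$, we obtain
$$\mu\ge n^{-\kappa-4\epsilon-o(1)}.$$
By (5) and (6), the part of this integral over $\xi\ge-\delta$ is at most $n^{-1/2}=o(\mu)$.

Both labels have probability $\frac12$ in population $0$, and $\mu\to0$. Thus, uniformly for $x$ in any fixed compact set,
$$1-F^y_1(x)=\frac{1-F^y_0(x)}{1\pm2\mu}+o(\mu).$$
Here subscripts denote populations, and the plus sign corresponds to $y=1$. On each compact set, it follows that
$$|F^y_1-F^y_0|\ge c\mu.\tag{8}$$
The densities are bounded, so the percentiles differ by at least $c\mu$. Le Cam's two-point bound gives a bias of at least $c\mu$ in one of the populations. Letting $\epsilon\to0$ proves the claim.

**The case $\kappa=\frac12$.** Use $k(v)=n^{-1/2}\arctan v$ instead. The divergence is now bounded for every rule, so the total variation distance is bounded away from one. The function $\mathcal Kk$ is $n^{-1/2}$ times a fixed odd, strictly increasing function. Hence the label probabilities are unchanged, and (8) holds with $n^{-1/2}$ in place of $\mu$. The same two-point bound applies. ∎

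## C Proof of Theorem 2

Fix $\sigma\in(\gamma,\sigma_0]$ and put $a_k=1/(\cosh k\sigma-\rho^{-2})$. Then $a_0=-s$ and $a_1>a_2>\dots>0$. For $k\ge1$, put $b_k=a_k\sinh k\sigma-1$. Both sequences are $O(e^{-k\sigma})$. On $|\operatorname{Im}w|<\sigma$, define
$$Z(w)=-\sum_{k\in\mathbb Z}a_ke^{ikw}=s-2\sum_{k\ge1}a_k\cos kw,\qquad P(w)=\cot\frac w2+2\sum_{k\ge1}b_k\sin kw.$$
We have $a_k(e^{k\sigma}-\rho^{-2})=1+a_k\sinh k\sigma$. Also, $1+2\sum_{k\ge1}e^{ikw}=i\cot(w/2)$ when $\operatorname{Im}w>0$. Therefore
$$Z(w-i\sigma)-\rho^{-2}Z(w)=-iP(w),\qquad0<\operatorname{Im}w<\sigma.\tag{9}$$
We work on the rectangle $R=\{w=\tau+ir:0<\tau<\pi,\ 0<r<\sigma/2\}$.

**Step 1: Two positive sine series.** We use Fejér's criterion: if $(c_k)_{k\ge1}$ is positive, convex, and exponentially decaying, then $\sum c_k\sin k\tau>0$ on $(0,\pi)$. Indeed, two summations by parts write this sum as
$$\sum_{k\ge1}(c_k-2c_{k+1}+c_{k+2})\,\frac{(k+1)\sin\tau-\sin(k+1)\tau}{4\sin^2(\tau/2)}.$$

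The sequence $b_k=\frac12\coth\frac{k\sigma-\gamma}2+\frac12\coth\frac{k\sigma+\gamma}2-1$ is positive and convex. Hence
$$P(\tau)>0\qquad(0<\tau<\pi).\tag{10}$$

Next, $\operatorname{Re}Z'(\tau\pm i\sigma/2)=2\sum_{k\ge1}ka_k\cosh(k\sigma/2)\sin k\tau$. With $q=k\sigma/2$,
$$ka_k\cosh(k\sigma/2)=\frac1\sigma\cdot\frac{q\cosh q}{\sinh^2q}\cdot\sum_{j\ge0}(2s\sinh^2q)^{-j}.$$
The last factor is positive, decreasing, and convex for $q>\gamma/2$. The middle factor has second derivative
$$\frac{q(\cosh3q+23\cosh q)-2\sinh3q-10\sinh q}{4\sinh^4q}.$$
In this numerator, the coefficient of $q^{2j+1}/(2j+1)!$ is $(2j-5)9^j+46j+13$. It equals $8,32,24$ for $j=0,1,2$, and is positive for $j\ge3$. So the middle factor is convex. It is also positive and tends to zero, hence is decreasing.

The product is therefore convex, and $\operatorname{Re}Z'(\tau\pm i\sigma/2)>0$ for $0<\tau<\pi$. Since $\operatorname{Re}Z'$ vanishes at $\tau=0$ and $\tau=\pi$, the minimum principle gives
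$$\operatorname{Re}Z'(\tau+ir)>0\qquad(0<\tau<\pi,\ |r|\le\sigma/2).\tag{11}$$

**Step 2: The image of the rectangle.** The function $Z$ is real on three sides of $R$.

- On the left side, $Z(ir)=-A(r)$ has negative derivative for $r>0$.
- On the bottom, $Z$ increases by (11). Its image is $S=[-A(0),Z(\pi)]$. This interval contains $0$, since $A(0)\ge0$ and $Z(\pi)=s+2\sum_{k\ge1}(-1)^{k+1}a_k>0$.
- On the right side, (11) gives $\frac{d^2}{dr^2}Z(\pi+ir)=-\partial_\tau\operatorname{Re}Z'\ge0$. The function $Z(\pi+ir)$ is even, analytic, and nonconstant in $r$, so its derivative is positive for $r>0$.

On the top, $\operatorname{Re}Z$ increases strictly. Also $\operatorname{Im}Z>0$ between the endpoints, because $\partial_r\operatorname{Im}Z=\operatorname{Re}Z'$. Thus $Z$ maps $\partial R$ bijectively onto a real segment together with a graph above it. By the argument principle, $Z$ maps $R$ conformally onto the enclosed region.

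Let $\Omega$ be the domain bounded by this graph and its reflection in the real axis. Its boundary is a regular analytic curve, since $Z'\ne0$ on the closed top side.

**Step 3: The extremal function.** Write $z=\xi+i\nu$. For $w\in\overline R$, define
$$U(Z(w))=\operatorname{Re}\Big[\frac{Z(w)^2}4-\frac{is}2\int_0^wPZ'\Big]-T.$$
The integrand is analytic at $0$ because $Z'(0)=0$. The function $U$ is harmonic in $Z(R)$ and equals $\xi^2/4-T$ on $S$. By (9) and the identity $s\rho^{-2}=s+1$,
$$U_\xi-iU_\nu=\frac Z2-\frac{is}2P=\frac s2\big(Z(w-i\sigma)-Z(w)\big).\tag{12}$$
Integrating along the left side gives
$$U(-A(r))=-G(r),\qquad0\le r\le\sigma/2.\tag{13}$$
On the top, $Z(w-i\sigma)=\overline{Z(w)}$, so (12) says $\nabla U=\nabla Q$. Since $G(\sigma/2)=0$, we also have $U=Q$ there. Extend $U$ evenly in $\nu$, and set $U=Q$ outside $\Omega$.

*The function $U$ is subharmonic.* On the two real segments of $\Omega\setminus S$ we have $U_\nu=0$, because $Z$ is real and $P$ is imaginary on the vertical sides of $R$. So $U$ is harmonic in $\Omega\setminus S$. On the interior of $S$, its upper normal derivative is $sP/2>0$ by (10). Across $\partial\Omega$ it is $C^1$, and outside $\Omega$ its Laplacian is $s$. The endpoints of $S$ are removable by continuity.

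*We have $U\le Q$.* The function
$$U_\nu-s\nu=\tfrac s2\operatorname{Re}P-\big(s+\tfrac12\big)\operatorname{Im}Z$$
is harmonic on $R$. It is bounded below, since $\operatorname{Re}\cot(w/2)\ge0$ there. Apart from the corner $0$, it vanishes on the top and vertical sides and is nonnegative on the bottom. By the extended minimum principle, it is nonnegative on $R$. Integrating vertically down from the graph, where $U=Q$, proves the claim.

*We have $U(\xi)\le\xi^2/4-T$ for $\xi\ge-A(0)$.* Equality holds on $S$. The preceding paragraph shows that $\operatorname{Re}P\ge0$ in $R$, with equality on the right side. On that side, therefore, $\partial_r\operatorname{Im}P=\partial_\tau\operatorname{Re}P\le0$. Since $P(\pi)=0$, we get $\operatorname{Im}P(\pi+ir)\le0$. By (12), $U-\xi^2/4$ is nonincreasing from the right endpoint of $S$ to $\partial\Omega$. Beyond that point $U=0$, so it continues to decrease.

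*The function $U$ is the largest with these three properties.* Any other such function is at most $U$ on $S$ and outside $\Omega$. The maximum principle extends the comparison to $\Omega\setminus S$.

**Step 4: The exponent.** It follows that $U(\sqrt{2T}\,z)/(2T)$ is the largest element of $\mathcal U^\star(d,1)$ for $d=A(0)/\sqrt{2T}$. Hence
$$\kappa(d)=\frac1{2T}\inf_{\xi\in\mathbb R}\big(\xi^2/2-U(\xi)\big).$$
On $[-A(0),\infty)$ the infimum is $T$, attained at $0$. On $(-\infty,-A(\sigma/2)]$ it is attained at the right endpoint. In between, we use (13). This proves (2) and shows that $\kappa_0>0$.

The function
$$u_1(z)=Q(z)-\tfrac s2\big(\operatorname{Re}z+s^{-1/2}\big)_+^2\tag{14}$$
is subharmonic and at most $-\frac12$ on $[0,\infty)$, so it belongs to $\mathcal U^\star(0,1)$. Minimizing $\xi^2/2-u_1(\xi)$ gives $\kappa_0\le1/(2+2s)=(1-\rho^2)/2$.

It remains to check the range of depths. Both $d$ and (2) are continuous in $\sigma$, and $d=0$ exactly at $\sigma_0$. Since $\kappa(d)$ is nondecreasing, $d^*>0$. Also $d^*\le1$, because $\xi^2/2-u(\xi)\ge\frac12$ whenever $\xi\le-1$. Finally,
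$$(2G+A^2)'(r)=A'(r)\big[(2+s)A(r)-sA(\sigma-r)\big].\tag{15}$$
As $\sigma\downarrow\gamma$, we have $a_1\to\infty$, while on $(0,\sigma/2]$
$$A(r)=2a_1\cosh r+O(1),\quad A'(r)=2a_1\sinh r+O(r),\quad A(\sigma-r)=2a_1\cosh(\sigma-r)+O(1/r).$$
The inner minimum in (2) thus converges to its value with $A=\cosh$ and $\sigma=\gamma$. For that choice, the bracket in (15) is at least $2+s-s\rho^{-2}=1$. So the minimum is at $r=0$ and equals $(2G(0)+1)/(4G(0)+1)>\frac12$. Hence $\kappa(d)=\frac12$ for $\sigma$ near $\gamma$, and the depths cover $[0,d^*]$ by continuity. ∎

## D Proof of Theorem 3

Let $u_0$ be the largest element of $\mathcal U^\star(0,1)$, constructed in Appendix C with $\sigma=\sigma_0$. It dominates every member of every $\mathcal U^\star(d,\beta)$. Put $\ell=A(\sigma_0/2)/\sqrt{2T}$. Appendix C gives the following facts.

- The function $u_0$ is continuous, is harmonic near $(-\ell,0)$, and vanishes on $(-\infty,-\ell]$.
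- It decreases strictly from $0$ to $-\frac12$ on $[-\ell,0]$. By (12), its slope tends to $-\infty$ as $\xi\uparrow0$.
- The function $\xi^2/2-u_0(\xi)$ has a unique minimizer, which lies in $(-\ell,0)$. Indeed, the bracket in (15) increases strictly from $-\infty$ to a positive value.
- We have $\ell\le s^{-1/2}$, because $u_0\ge u_1$ and the function (14) vanishes at $-s^{-1/2}$.

**Lemma 3.** *Suppose that $\psi^\star<u_0$ at some point of $(-\ell,0)$. Then, for each compact $K\subset(-\ell,0)$, there is $c_K>0$ such that $u_0-u\ge c_K$ on $K$ for all $u\in\mathcal U^\star(\infty,\beta)$. Consequently, $\kappa^\star(\infty,\beta)>\kappa_0$.*

*Proof.* There is a nondegenerate closed interval $J\subset(-\ell,0)$ on which $u_0-\psi^\star\ge c$. Choose an open rectangle $V\supset J\cup K$ such that $u_0$ is harmonic near $\overline V$. The function $u_0-u$ is superharmonic and nonnegative there, and is at least $c$ on $J$. It therefore dominates $c$ times the harmonic measure of $J$ in $V\setminus J$. Extended by $1$ on $J$, this harmonic measure is continuous and positive on $V$, and does not depend on $u$. This proves the first claim.

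For the second, take $K$ to be a compact neighborhood of the minimizer of $\xi^2/2-u_0$. Outside $K$, this function already exceeds $\kappa_0$ by a fixed amount. ∎

We abbreviate $\kappa^\star=\kappa^\star(\infty,\beta)$ below.

**Part (a).** By (13), $\beta_0=\min_{\xi\le0}(\xi^2/2-2u_0(\xi))$, and the minimum is attained in $[-\ell,0]$. If $\beta\le\beta_0$, then $u_0\le\psi^{\rm mon}$ on the negative axis. So $u_0\in\mathcal U^{\rm mon}(\infty,\beta)$ and $\kappa^{\rm mon}=\kappa_0$. If $\beta>\beta_0$, then $\psi^{\rm mon}<u_0$ somewhere in $(-\ell,0)$, and Lemma 3 applies.

**Part (b).** The function $(1-\beta)u_0-\beta/2$ belongs to $\mathcal U^{\rm all}(\infty,\beta)$. Its objective value at $\xi$ is
$$\tfrac12+\tfrac12\xi^2-(1-\beta)\big(u_0(\xi)+\tfrac12\big).$$
By the slope of $u_0$ at $0$, this is below $\frac12$ for small negative $\xi$. Thus $\kappa^{\rm all}<\frac12$.

Next, the hypothesis of Lemma 3 holds for $\psi^{\rm all}$. If $\beta>\beta_0$, this follows from $\psi^{\rm all}\le\psi^{\rm mon}$. If $\rho^2>\frac13$, then $\ell\le s^{-1/2}<\sqrt2$. In that case $\psi^{\rm all}(-\ell)<0=u_0(-\ell)$, and the inequality persists slightly to the right of $-\ell$.

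Fix $m$ with $\max\{\kappa^{\rm all},\beta/2\}<m<\frac12$. Choose $\delta\in(0,1)$ such that $u_0\le-m$ on $[-\delta,0]$. We claim that there is $c_0>0$ with
$$u_0-u\ge c_0\ \text{ on }[-1,-\delta]\qquad\text{for all }u\in\mathcal U^{\rm all}(\infty,\beta).\tag{16}$$
On this interval $u\le\psi^{\rm all}\le-\beta/4$, which settles the points where $u_0\ge-\beta/8$. The remaining points lie in a compact subset of $(-\ell,0)$, where Lemma 3 applies.

Let $0<\epsilon<m-\kappa^{\rm all}$. Choose $u\in\mathcal U^{\rm all}(\infty,\beta)$ and $\xi_1$ with $\xi_1^2/2-u(\xi_1)\le\kappa^{\rm all}+\epsilon$. The objective is at least $\frac12$ outside $[-1,0]$ and at least $m$ on $[-\delta,0]$. Hence $\xi_1\in[-1,-\delta]$. Put
$$\tilde u=(1-\lambda)u+\lambda u_0,\qquad\lambda=\min\{\delta^2/2,\ 1-\beta\}.$$
This function is subharmonic, is at most $Q$, and is at most $\psi_+$ on $[0,\infty)$. On $[-\delta,0)$, we have $\tilde u\le u_0\le-\beta/2\le\psi^{\rm mon}$. For $\xi\le-\delta$,
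$$\tilde u\le(1-\lambda)\psi^{\rm all}\le\psi^{\rm all}+\lambda/2\le\psi^{\rm mon},$$
because $\psi^{\rm mon}-\psi^{\rm all}=\min\{\xi^2/4,(1-\beta)/2\}$. So $\tilde u\in\mathcal U^{\rm mon}(\infty,\beta)$. Evaluating at $\xi_1$ and using (16) gives
$$\kappa^{\rm mon}\le\kappa^{\rm all}+\epsilon-\lambda c_0.$$
Neither $\lambda$ nor $c_0$ depends on $\epsilon$, so $\kappa^{\rm mon}<\kappa^{\rm all}$.

**Part (c).** Define $\delta_\beta\in(0,\ell)$ by $u_0(-\delta_\beta)=-\beta/2$. On $[-\delta_\beta,0)$ we have $u_0\le-\beta/2\le\psi^{\rm all}$. The constraint on this interval is therefore implied by the first two constraints in Definition 2. This gives $\kappa^{\rm all}(d,\beta)=\kappa_0$ for $d\le\delta_\beta$.

For the algorithm that skips this band, repeat Appendix A with its intensity $N$. In Step 2, use the interval $[x-1,x]$ when $\xi<-\delta_\beta$. The rescaled logarithm of the error then satisfies every constraint outside the band, and hence also the constraint inside it. The rest of the proof is unchanged. ∎

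## E Proof of Proposition 1

For the upper bound, let $\hat\theta_g$ be the median of $\hat f^1_g$, projected onto the allowed interval. The true median lies in that interval, so
$$|F^1_g(\hat\theta_g)-\tfrac12|\le\|\hat f^1_g-f^1_g\|_1.$$
Theorem 1(a) and the triangle inequality give the claim.

For the lower bound, suppose that $\kappa_b\le\kappa_a$. Fix the population of group $a$, and use the two populations of Appendix B for group $b$. Data from group $a$ add nothing to the divergence, which remains bounded. By (8), for any allowed pair of thresholds, the violations under the two populations sum to at least $c\mu$. Here $\mu\ge n^{-\kappa_b-4\epsilon-o(1)}$, with $\mu$ replaced by $n^{-1/2}$ if $\kappa_b=\frac12$. The two-point bound gives an expected violation of at least $c\mu$ under one population. Letting $\epsilon\to0$ completes the proof. ∎
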